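# THE NUMBER OF SAMPLE SUMS NEEDED TO ESTIMATE THE INTEGRATED SQUARED DENSITY DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a density $f$ on the line belong to a sufficiently large ball of the Sobolev space $H_2^{d+s}$ and be bounded by a multiple of $(1+|x|)^{-\beta}$, $\beta>1$. We find, up to powers of $\log n$, the minimax mean squared error for $\int (f^{(d)})^2$ among arbitrary functions of $m$ sums $\sum_{i\le n} g_k(X_i)$, where the $g_k$ are nonrandom and their values have $O(\log n)$ bits. The wavelet estimator of Prakasa Rao (1999) attains the optimal rate with a number $K$ of coefficients that depends on $\beta$, and we show that no quadratic U-statistic attains it with rank of smaller order. For $d+s\ge 1/4$, however, the necessary and sufficient number of sums is $K^{(4\beta-2)/(4\beta-1)}$, up to logarithmic factors.

*Key words and Phrases:* Integrated squared density derivative; Wavelets; Minimax lower bound; Additive statistics; Fisher information.

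*AMS (2020) Subject classification:* Primary 62G05; Secondary 62C20, 62B10.

## 1. Introduction

The functional $I_d(f)=\int_{-\infty}^\infty f^{(d)}(x)^2\,dx$ enters the optimal bandwidth of a density estimator. Its estimation from an i.i.d. sample $X_1,\dots,X_n$, for $d=0$ or for general $d$, has been studied by Hall and Marron (1987), Bickel and Ritov (1988), Birgé and Massart (1995), Laurent (1996) and Giné and Nickl (2008). For densities of smoothness $\alpha=d+s$, the best order of the mean squared error is
$$\rho_n=n^{-1}+n^{-8s/(4\alpha+1)}.$$

Prakasa Rao (1999) treated densities on the whole line with tails $O(|x|^{-\beta})$. He added up unbiased estimates of $2K_n+1$ squared wavelet coefficients of level $\ell$, with
$$K_n=2^{\ell(2\alpha+2\beta-1)/(2\beta-1)}\log n. \tag{1.1}$$
This estimator needs only $O(K_n)$ sums over the sample, which can be accumulated in any order and pooled between samples. We ask how far the number of sums can be reduced.

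Among quadratic U-statistics, only the logarithm in (1.1) can be saved (Theorem 4.1). Our main result, Theorem 4.2, allows any function of sums of nonrandom terms with $O(\log n)$ bits. For $\alpha\ge1/4$, the exponent in (1.1) can then be multiplied by $(4\beta-2)/(4\beta-1)$ without losing the rate $\rho_n$, and by no smaller factor. The upper bound uses some of the sums to store a thinned sample from the tails. The lower bound rests on a general inequality for models with bounded scores (Lemma 6.1). Beyond the first $O(B\log n)$ eigenvalues, the $k$-th eigenvalue of the Fisher information in a $B$-bit sum is $O(B\log^2 n/k)$. The sample size enters only through its logarithm.

Estimation from a vector of empirical moments is studied by Gribonval et al. (2021). Alon, Matias and Szegedy (1999) bound the space needed to approximate the second frequency moment of a worst-case stream. Diakonikolas et al. (2019) give trade-offs between sample size and memory for testing uniformity; their lower bounds on memory weaken polynomially as the sample grows. Barnes, Han and Özgür (2020) bound the trace of the Fisher information in a $B$-bit message; applied to a whole sample, that bound is proportional to $n$. We know of no earlier result that determines the number of sums needed for $I_d(f)$.

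## 2. Some Facts about Wavelets

Fix an integer $d\ge0$ and $s>0$, and put $\alpha=d+s$. The norm of $H_2^a$ is given by $\|F\|_{H_2^a}^2=(2\pi)^{-1}\int(1+\omega^2)^a|\hat F(\omega)|^2d\omega$.

Let $\phi$ and $\psi$ be a compactly supported orthonormal scaling function and wavelet of class $C^r$, where $r>\alpha$ is an integer (cf. Daubechies (1992)). For $j\ge 0$ put
$$\phi_{j,k}(x)=2^{j/2}\phi(2^jx-k),\qquad \psi_{j,k}(x)=2^{j/2}\psi(2^jx-k),$$
and put $\psi_{-1,k}=\phi_{0,k}$. Then $\{\psi_{j,k}:j\ge-1,\ k\in\mathbb Z\}$ is an orthonormal basis of $L^2(\mathbb R)$. At any point, only a bounded number of the supports of one level overlap. For $\ell\ge0$,
$$\sum_k\phi_{\ell,k}(x)\phi_{\ell,k}(y)=\sum_{j=-1}^{\ell-1}\sum_k\psi_{j,k}(x)\psi_{j,k}(y). \tag{2.1}$$

**LEMMA 2.1** (cf. Mallat (1989); Daubechies (1992), Chapter 9). *There is a constant $C$ such that $\sum_k\langle F,\psi_{j,k}\rangle^2\le C2^{-2js}\|F\|^2_{H_2^s}$ for all $F\in H_2^s$ and $j\ge-1$.*

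## 3. Estimation from Sample Sums

Let $\beta>1$, and let $\mathcal F$ be the class of densities with
$$\|f\|_{H_2^\alpha}\le L,\qquad f(x)\le L(1+|x|)^{-\beta}\quad(x\in\mathbb R). \tag{3.1}$$
Thus $0\le I_d(f)\le L^2$. We assume throughout that $L$ is so large that the density $f_0(x)=c_\beta(1+x^2)^{-\beta/2}$ satisfies (3.1) with $L/2$ in place of $L$. We take $n\ge4$. Positive constants $c,C,C_1,\dots$ depend only on $d,s,\beta,L$ and the wavelet.

**DEFINITION 3.1.** The class $\mathcal Q_m$ of *quadratic estimators of rank at most $m$* consists of the statistics
$$\frac1n\sum_i g_0(X_i)+\frac1{n(n-1)}\sum_{i\ne i'}\sum_{k=1}^m \pm\, g_k(X_i)g_k(X_{i'}),$$
where $g_0,\dots,g_m$ are bounded and measurable and the sign depends only on $k$.

**DEFINITION 3.2.** The class $\mathcal S_m$ of *estimators based on $m$ sums* consists of the statistics $\Phi(\sum_i g(X_i))$, where $g:\mathbb R\to\{0,1,\dots,n\}^m$ is measurable and $\Phi$ is any real function.

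The functions in both definitions are nonrandom, but may depend on $n$, $m$ and $\mathcal F$. Some limit on precision is needed in Definition 3.2, since one exact real sum can encode any finite number of counts. Integer terms in $[0,n^C]$ would change $m$ only by a constant factor, because they can be split into digits in base $n$.

For a class $\mathcal E$ of estimators, let
$$R_n(\mathcal E)=\inf_{\hat I\in\mathcal E}\ \sup_{f\in\mathcal F}E_f(\hat I-I_d(f))^2 .$$
The estimator of Prakasa Rao (1999) is
$$\hat I_{\ell,K}=\frac1{n(n-1)}\sum_{i\ne i'}\sum_{|k|\le K}\phi_{\ell,k}^{(d)}(X_i)\phi_{\ell,k}^{(d)}(X_{i'})\ \in\mathcal Q_{2K+1}. \tag{3.2}$$
Define
$$\kappa_0=\frac{4\beta-2}{4\alpha+4\beta-2},\qquad \kappa=\max\Big\{\frac{4\beta-1}{4\alpha+4\beta-2},\ \frac2{4\alpha+1}\Big\}. \tag{3.3}$$
The maximum is the first term if $\alpha\ge1/4$, and then $\kappa\le1$. It is the second term if $\alpha<1/4$.

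For $f\in\mathcal F$, put $b_{jk}=E\psi_{j,k}^{(d)}(X_1)=(-1)^d\langle f^{(d)},\psi_{j,k}\rangle$. By Parseval's identity and Lemma 2.1,
$$I_d(f)=\sum_{j,k}b_{jk}^2,\qquad \sum_kb_{jk}^2\le C2^{-2js}. \tag{3.4}$$
Let $w_{jk}=(1+2^{-j}|k|)^{-\beta}$. Within distance $2^{-j}$ of the support of $\psi_{j,k}$ we have $f\le Cw_{jk}$. Hence
$$b_{jk}^2\le C2^{j(2d-1)}w_{jk}^2,\qquad E\psi_{j,k}^{(d)}(X_1)^2\le C2^{2jd}w_{jk}. \tag{3.5}$$
The same bounds hold with $\phi$ in place of $\psi$. Comparison with an integral gives, for integers $M\ge0$,
$$\sum_{|k|>M}w_{jk}^a\le C2^j(1+2^{-j}M)^{1-a\beta},\qquad a=1,2,3. \tag{3.6}$$
Put $K(\ell)=\lceil2^{\ell/\kappa_0}\rceil$, which is (1.1) without the logarithm. For $K\ge K(\ell)$, (3.5) and (3.6) yield
$$\sum_{j\le\ell}\sum_{|k|>K}b_{jk}^2+\sum_{|k|>K}\{E\phi^{(d)}_{\ell,k}(X_1)\}^2\le C2^{\ell(2d+2\beta-1)}K^{1-2\beta}\le C2^{-2s\ell}. \tag{3.7}$$

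## 4. Computation of the Minimax Mean Squared Error

We begin with the upper bounds. Let $Z_1,\dots,Z_n$ be independent uniform variables on $[0,1)$, independent of the sample. They will be removed in Section 5. For $G\subset\mathbb Z$ and $0<p\le1$, define
$$U_j(G,p)=\frac1{n(n-1)p^2}\sum_{i\ne i'}1\{Z_i\le p,\ Z_{i'}\le p\}\sum_{k\in G}\psi_{j,k}^{(d)}(X_i)\psi_{j,k}^{(d)}(X_{i'}).$$
Its mean is $\sum_{k\in G}b_{jk}^2$.

The variance of a U-statistic of order two is at most $4/n$ times the second moment of the conditional mean of its kernel given one argument, plus $2/\{n(n-1)\}$ times the second moment of the kernel. By (3.5) and the bounded overlap of the supports,
$$\operatorname{var}U_j(G,p)\le C\Big\{\frac{2^{2jd}}{np}\sum_{k\in G}w_{jk}b_{jk}^2+\frac{2^{4jd}}{(np)^2}\sum_{k\in G}w_{jk}^2\Big\}. \tag{4.1}$$
In particular, for every $G$ the standard deviation of $U_j(G,1)$ is at most $C\sigma_j$, where
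$$\sigma_j=n^{-1/2}2^{j(d-s)}+n^{-1}2^{j(2d+1/2)}.$$
Moreover,
$$\sum_{j\le\ell}\sigma_j\le C\rho_n^{1/2}\qquad\text{if } 2^\ell\le n^{2/(4\alpha+1)}. \tag{4.2}$$
Indeed, the second terms sum to $O(n^{-4s/(4\alpha+1)})$. The first terms sum to $O(n^{-1/2})$ if $s>d$. If $s\le d$, their sum is at most $Cn^{-1/2}2^{\ell(d-s+1/4)}\le Cn^{-4s/(4\alpha+1)}$.

Differentiating (2.1) gives $\hat I_{\ell,K}=\sum_{j<\ell}U_j(\mathbb Z,1)-U'$, where $U'$ is (3.2) with the sum taken over $|k|>K$. Let $K\ge K(\ell)$. By (3.7) and the version of (4.1) for $\phi$, the mean of $U'$ is at most $C2^{-2s\ell}$ and its variance is at most $C\sigma_\ell^2$. Therefore
$$\sup_{f\in\mathcal F}E(\hat I_{\ell,K}-I_d(f))^2\le C(\rho_n+2^{-4s\ell})\quad\text{if }K\ge K(\ell),\ \ 2^\ell\le n^{2/(4\alpha+1)}. \tag{4.3}$$

We now thin the observations used for the outer coefficients. Let $M\ge1$ be an integer, and let $\ell\ge 0$ be the largest integer with $2^\ell\le\min\{n^{2/(4\alpha+1)},M^\kappa\}$. Put
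$$G=\{k:|k|\le\min(M,K(\ell))\},\qquad G'=\{k:M<|k|\le K(\ell)\},$$
$$\tau_j=1+2^{-j}M,\qquad p_j=\min\{1,\ M\tau_j^{\beta-1}/n\},$$
$$V=\sum_{j=-1}^{\ell-1}\{U_j(G,1)+U_j(G',p_j)\}.$$
The bias of $V$ is $O(2^{-2s\ell})$ by (3.4) and (3.7). The terms without thinning are covered by (4.2). If $p_j<1$, then (4.1), (3.5), (3.6) and $\tau_j\ge\max(1,2^{-j}M)$ give
$$\begin{aligned}\operatorname{var}U_j(G',p_j)&\le C2^{4jd}\tau_j^{2-4\beta}\Big(\frac1M+\frac{2^j\tau_j}{M^2}\Big)\le C\,\frac{2^{j(4d+1)}\tau_j^{3-4\beta}}{M^2}\\ &\le C\min\{2^{j(4d+1)}M^{-2},\ 2^{j(4d+4\beta-2)}M^{1-4\beta}\}.\end{aligned}$$
Both bounds increase geometrically in $j$. The standard deviations of these terms therefore sum to at most
$$C2^{-2s\ell}\min\{2^{\ell(4\alpha+1)}M^{-2},\ 2^{\ell(4\alpha+4\beta-2)}M^{1-4\beta}\}^{1/2}\le C2^{-2s\ell},$$
because $2^\ell\le M^\kappa$. By Minkowski's inequality,
$$\sup_{f\in\mathcal F}E(V-I_d(f))^2\le C(\rho_n+M^{-4s\kappa}). \tag{4.4}$$
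In Section 5 we compute a version of $V$ from sums, and obtain
$$R_n(\mathcal S_m)\le C(\rho_n+M^{-4s\kappa})\qquad\text{whenever } m\ge C_1M\log n. \tag{4.5}$$

We turn to the lower bounds. Fix a smooth function $\chi$ with compact support in $(0,1)$ such that $\int\chi=0$ and $\int\chi(x-1)f_0^{(2d)}(x)dx\ne0$. This is possible because $f_0^{(2d)}$ is not constant on $(1,2)$. Let the integer $N\ge1$ and the number $h\in[1/N,1]$ satisfy
$$\varepsilon^2:=N^{2\beta-1}h^{2\alpha+2\beta-1}\le1. \tag{4.6}$$
With $T=Nh\ge1$, define
$$\chi_k(x)=T^{-\beta}\chi\Big(\frac{x-T}h-k+1\Big),\qquad f_\theta=f_0+\sum_{k=1}^N\theta_k\chi_k,\qquad\theta\in\Theta=[-\varepsilon,\varepsilon]^N.$$
The $\chi_k$ have disjoint supports in $[T,2T]$, where $f_0$ is of exact order $T^{-\beta}$. For $0\le a\le\lceil\alpha\rceil$ and $\theta\in\Theta$,
$$\Big\|\sum_k\theta_k\chi_k\Big\|^2_{H_2^a}\le CT^{1-2\beta}h^{-2a}\varepsilon^2=Ch^{2(\alpha-a)}.$$
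For integer $a$ this is a direct computation, and for other $a$ it follows by Hölder's inequality. After multiplying $\chi$ by a small constant, we thus have $|\chi_k|\le f_0/2$ and $f_\theta\in\mathcal F$ for all such $N,h,\theta$. Also
$$I_d(f_\theta)=(\text{an affine function of }\theta)+\gamma|\theta|^2,\qquad \gamma N\varepsilon^2=c_0h^{2s}, \tag{4.7}$$
where $c_0=\|\chi^{(d)}\|_2^2$ and $\gamma=c_0T^{-2\beta}h^{1-2d}$.

The score $u=(\chi_1,\dots,\chi_N)^\top/f_\theta$ has mean zero under $f_\theta$, and its Euclidean norm satisfies $|u(x)|\le1$. Put $\nu=\lfloor n/2\rfloor$. A statistic $S=S(X_1,\dots,X_\nu)$ has score and Fisher information
$$\zeta(S)=E_\theta\Big[\sum_{i\le\nu}u(X_i)\,\Big|\,S\Big],\qquad J(\theta)=E_\theta\,\zeta(S)\zeta(S)^\top.$$
We write $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ for the eigenvalues of a symmetric matrix $A$.

**LEMMA 4.1.** *Let $\hat I$ be a bounded symmetric estimator which is a function of $S'=S(X_1,\dots,X_\nu)$, $S''=S(X_{\nu+1},\dots,X_{2\nu})$ and, for odd $n$, of $X_n$. Suppose that $4$ divides $N$ and that, for some $\mu>0$,*
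$$\lambda_{N/4}(J(\theta))\le\mu/N\ \ \text{for all }\theta\in\Theta,\qquad \mu\varepsilon^2\le\sqrt N .$$
*Then $\Delta^2:=\sup_{\theta\in\Theta}E_\theta(\hat I-I_d(f_\theta))^2\ge(c_0h^{2s}/12)^2$.*

PROOF. By (4.7) we may assume that $\Delta\le\gamma N\varepsilon^2/8$. The bias $b(\theta)$ is a polynomial in $\theta$, and $|b|\le\Delta$ on $\Theta$.

Fix a point $\theta$ that minimizes $b(\theta)+\gamma|\theta|^2/2$ over $\Theta$. Comparison with the origin gives $|\theta|^2\le4\Delta/\gamma\le N\varepsilon^2/2$. So at least $N/2$ coordinates of $\theta$ lie in $(-\varepsilon,\varepsilon)$. Let $H$ be the Hessian of $E_\theta\hat I$ at this point. The minimized function has Hessian $H-\gamma I$, which must be nonnegative definite on the span of these coordinates.

Intersect this span with the span of the last $3N/4$ eigenvectors of $J=J(\theta)$. The intersection contains a subspace of dimension $N/4$, whose orthogonal projection $\Pi$ satisfies
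$$\operatorname{tr}(\Pi H)\ge\gamma N/4,\qquad \operatorname{tr}\{(\Pi J\Pi)^2\}\le(N/4)(\mu/N)^2.$$
Since $f_\theta$ is affine in $\theta$ and $\hat I$ is symmetric,
$$H=n(n-1)E_\theta[\hat I\,u(X_1)u(X_2)^\top]=\frac{n(n-1)}{\nu^2}E_\theta[(\hat I-I_d(f_\theta))\,\zeta(S')\zeta(S'')^\top].$$
For the second equality, average over the $\nu^2$ pairs with one index in each half, and condition on the arguments of $\hat I$. The constant $I_d(f_\theta)$ may be subtracted because $\zeta(S')$ and $\zeta(S'')$ are independent and centred.

Now $n(n-1)/\nu^2\le6$ and $E_\theta\langle\Pi\zeta(S'),\Pi\zeta(S'')\rangle^2=\operatorname{tr}\{(\Pi J\Pi)^2\}$. The Cauchy–Schwarz inequality gives $\gamma N/4\le3\Delta\mu/\sqrt N$. Hence $\Delta\ge\gamma N^{3/2}/(12\mu)\ge\gamma N\varepsilon^2/12$. □

Let $S=\sum_{i\le\nu}g(X_i)$, with $g$ as in Definition 3.2. In Section 6 we prove that, for a constant $C_2\ge1$,
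$$\lambda_{N/4}(J(\theta))\le\mu/N\qquad\text{if } \mu=C_2m\log^3n,\quad N\ge\mu,\quad 4\mid N. \tag{4.8}$$
These facts lead to the main results.

**THEOREM 4.1.** *Under the assumptions of Section 3, for all $n\ge4$ and $m\ge1$,*
$$c(\rho_n+m^{-4s\kappa_0})\le R_n(\mathcal Q_m)\le C(\rho_n+m^{-4s\kappa_0}).$$
*For $m\ge3$, the upper bound is attained by (3.2) with a suitable $\ell$ and $K=K(\ell)$.*

PROOF. For $m\ge3$, apply (4.3) with the largest $\ell$ such that $2^\ell\le n^{2/(4\alpha+1)}$ and $2K(\ell)+1\le m$. For $m<3$, use the estimator $0$.

We next check the classical lower bound $c\rho_n$ on our class, for all estimators. Truncation to $[0,L^2]$ and symmetrization do not increase the risk, so we may take $\hat I$ bounded and symmetric.

First let $N=h=1$ and $\theta=\pm n^{-1/2}$. The two values of $I_d$ differ by $cn^{-1/2}$, and the $\chi^2$ divergence between the two laws of the sample is at most $(1+4/n)^n\le e^4$. The two-point bound (Tsybakov (2009), Theorem 2.2) gives risk at least $c/n$.

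Now let $h=1/N$, so that $\varepsilon^2=N^{-2\alpha}$, and let $S$ be the whole half sample. Then $J(\theta)=\nu E_\theta uu^\top$ is diagonal with entries at most $Cn/N$. Lemma 4.1, with $\mu=Cn$ and $N=4\lceil\mu^{2/(4\alpha+1)}\rceil$, gives risk at least $cn^{-8s/(4\alpha+1)}$.

The remaining term comes from a standard argument for widths (cf. Pinkus (1985)). Let $\hat I\in\mathcal Q_m$, $N=2(m+1)$ and $h=N^{-\kappa_0}$, so that $\varepsilon=1$. An extreme point $\theta$ of
$$\Big\{\theta\in[-1,1]^N:\int g_k(f_\theta-f_0)=0,\ 0\le k\le m\Big\}$$
has at least $N/2$ coordinates equal to $\pm1$. The estimator has the same mean under $f_\theta$, $f_{-\theta}$ and $f_0$. But
$$I_d(f_\theta)+I_d(f_{-\theta})-2I_d(f_0)=2\gamma|\theta|^2\ge c_0h^{2s}.$$
So one of the three biases is at least $c_0h^{2s}/4$ in absolute value. □

**THEOREM 4.2.** *Under the assumptions of Section 3, for all $n\ge4$ and $m\ge1$,*
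$$c\big\{\rho_n+(m\log^3n)^{-4s\kappa}\big\}\le R_n(\mathcal S_m)\le C\big\{\rho_n+(m/\log n)^{-4s\kappa}\big\}.$$

PROOF. For the upper bound, take $M=\lfloor m/(C_1\log n)\rfloor$ in (4.5). If this is zero, use the estimator $0$.

The lower bound $c\rho_n$ was proved above. Every member of $\mathcal S_m$ is bounded and symmetric, and has the form required in Lemma 4.1 with $S=\sum_{i\le\nu}g(X_i)$. Let $\mu$ be as in (4.8).

*Case (i).* Suppose $\alpha\ge1/4$. Take $N=4\lceil\mu\rceil$ and $h=N^{-\kappa}\in[1/N,1]$. Then (4.6) gives $\varepsilon^2=N^{-1/2}$, so $\mu\varepsilon^2\le\sqrt N$.

*Case (ii).* Suppose $\alpha<1/4$. Take $N=4\lceil\mu^\kappa\rceil\ge\mu$ and $h=1/N$. Then $\varepsilon^2=N^{-2\alpha}$ and $\mu\le N^{2\alpha+1/2}$, so again $\mu\varepsilon^2\le\sqrt N$.

In both cases, (4.8) and Lemma 4.1 give risk at least $ch^{4s}\ge c\mu^{-4s\kappa}$. □

Since $\kappa_0/\kappa=(4\beta-2)/(4\beta-1)$ for $\alpha\ge1/4$, the two theorems give the following.

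**COROLLARY 4.1.** *Suppose in addition that $d+s\ge1/4$. Put*
$$K_n^*=\rho_n^{-1/(4s\kappa_0)},\qquad m_n^*=(K_n^*)^{(4\beta-2)/(4\beta-1)}.$$
*For a quadratic estimator to have risk $O(\rho_n)$ over $\mathcal F$, rank of order $K_n^*$ is necessary and sufficient. For an estimator based on sums, order $m_n^*\log n$ sums are sufficient and order $m_n^*/\log^3n$ sums are necessary.*

**Remarks:** (i) At the level $\ell$ with $2^{-4s\ell}\asymp\rho_n$, the number (1.1) is of order $K_n^*\log n$. For example, $d=2$, $s=1$ and $\beta=3/2$ give $K_n^*\asymp n^{8/13}$ and $m_n^*\asymp n^{32/65}$. As $\beta\downarrow1$, the exponent $(4\beta-2)/(4\beta-1)$ tends to $2/3$.

(ii) Theorem 4.1 of Prakasa Rao (1999) states that $n(n-1)2^{-2\ell(1+2d)}$ times the mean squared error of (3.2) tends to $\{\int(\phi^{(d)})^2\}^2$. That statement needs correction, and we have not used it. For the normal density, take $s\le d+1/4$ and the largest $\ell$ with $2^\ell\le n^{2/(4\alpha+1)}$. Then (4.3) shows that this normalized error is $O(2^{-\ell})$, so its limit is zero.

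(iii) That paper also assumes bounded variation and bounds on the derivatives of $f$ at infinity. Our upper bounds need neither. Each $f_\theta$ has these properties, but we claim no lower bound for smaller classes that restrict them uniformly.

(iv) The lower bounds concern nonrandom functions $g$. They do not cover a function drawn at random and then applied to all observations, as in Alon, Matias and Szegedy (1999), or one revised as the data arrive.

## 5. Proof of Inequality (4.5)

Let $\delta=n^{-a}$, where $a$ is a sufficiently large integer constant, and put $\tilde x=\delta\lfloor x/\delta\rfloor$.

*Step (i): rounding.* Let $e_{jk}(x)$ be $\psi_{j,k}^{(d)}(\tilde x)$ rounded toward zero to a multiple of $\delta$. Replace $\psi^{(d)}_{j,k}$ by $e_{jk}$ in $V$, and call the result $\tilde V$. The functions $\phi^{(d)}$ and $\psi^{(d)}$ are bounded and Lipschitz. The numbers $2^\ell$, $K(\ell)$ and $1/p_j$ are bounded by a power of $n$ that does not depend on $a$. Hence $|V-\tilde V|\le1/n$ and $\delta\le2^{-\ell}$ for large $a$.

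*Step (ii): the retained observations.* Call observation $i$ *retained at level $j$* if $Z_i\le p_j$ and $e_{jk}(X_i)\ne0$ for some $k\in G'$. The number retained is binomial. By (3.6), its mean is at most
$$Cnp_j\sum_{|k|>M}2^{-j}w_{jk}\le Cnp_j\tau_j^{1-\beta}\le C_3M.$$
Let $q=\lceil(2C_3+1)M\rceil$. By Markov's inequality for its exponential, the number retained exceeds $q$ with probability at most $\exp\{(e-1)C_3M-q\}\le e^{-M}$.

Set $V^*=0$ if this happens at some level. Otherwise let $V^*$ be $\tilde V$ truncated to $[0,L^2]$. Since $2^\ell\le M^\kappa$, we have $(\ell+1)e^{-M}\le CM^{-4s\kappa}$. So (4.4) holds for $V^*$.

*Step (iii): removal of the $Z_i$.* The statistic $V^*$ depends only on the pairs $(\tilde X_i,Z_i)$. Define $\hat I$ by substituting $(X_i-\tilde X_i)/\delta$ for $Z_i$. Then $V^*$ is $\hat I$ evaluated at the sample $\tilde X_i+\delta Z_i$. The density $\bar f$ of this sample is obtained by averaging $f$ over cells of length $\delta$. The risks of $\hat I$ and $V^*$ for estimating $I_d(f)$ therefore differ by at most $L^4n\|f-\bar f\|_1$.

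Put $\alpha'=\min(\alpha,1)$. For any $y\ge2$, use the Cauchy–Schwarz inequality and the Sobolev bound on $[-y,y]$, and the tail bound outside. This gives
$$\|f-\bar f\|_1\le2\sup_{|t|\le\delta}\|f(\cdot+t)-f\|_1\le C(y^{1/2}\delta^{\alpha'}+y^{1-\beta}).$$
With $y=\delta^{-\alpha'}$ and $a$ large, the right side is $O(n^{-2})$. Thus (4.4) holds for $\hat I$.

*Step (iv): computation from sums.* The rounded version of $U_j(G,1)$ is a function of the $O(M)$ sums $\sum_ie_{jk}(X_i)$ and $\sum_ie_{jk}(X_i)^2$, $k\in G$. After an affine change, their terms are integers in $[0,n^C]$.

The rounded version of $U_j(G',p_j)$ is a function of the multiset of values $\tilde X_i$ retained at level $j$. We recover this multiset from its characteristic polynomial, as in set reconciliation (cf. Minsky, Trachtenberg and Zippel (2003)).

The number of grid points that can be retained is bounded by a power of $n$. Give them distinct nonzero labels modulo a prime $p^*$ with $n<p^*\le n^C$. Write $y_i$ for the label of $\tilde X_i$, and record
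$$\sum_{i=1}^n1\{i\text{ is retained at level }j\}\,(y_i^{\,b}\bmod p^*),\qquad b=0,1,\dots,q.$$
By Step (iii), each term is a fixed function of $X_i$. The sum with $b=0$ is the number $t$ of retained observations, so it shows whether $t>q$. Suppose $t\le q$. Since $t\le n<p^*$, Newton's identities determine the polynomial $\prod(z-y_i)$ over the retained observations, with coefficients modulo $p^*$. Its roots, with their multiplicities, give the multiset.

There are $\ell+1=O(\log n)$ levels and $O(M)$ sums at each level. Splitting the terms into digits in base $n$ shows that $\hat I\in\mathcal S_m$ for $m\ge C_1M\log n$. □

## 6. Proof of Inequality (4.8)

**LEMMA 6.1.** *Let $X_1,\dots,X_\nu$ be i.i.d., $\nu\ge2$. Let $g$ take values in $\mathbb Z^m$, and suppose that each $S_t=\sum_{i\le t}g(X_i)$, $t\le\nu$, has at most $e^B$ possible values, where $B\ge1$. Let $u$ take values in $\mathbb R^N$, with $|u|\le1$ and $Eu(X_1)=0$. Let $J$ be the covariance matrix of $\zeta=E[\sum_{i\le\nu}u(X_i)\mid S_\nu]$. Put $D=\lceil2B\rceil$ and $\Lambda=1+\lfloor\log_2\nu\rfloor$. Then*
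$$\lambda_k(J)\le1152\,D\Lambda^2/k\qquad\text{for } 8D\Lambda\le k\le N.$$

Inequality (4.8) follows on taking $B=m\log(n^2+1)$ and $k=N/4$.

The proof shows that a large eigenvalue would let every partial sum $S_t$ approximate a high-dimensional random walk more accurately than $e^B$ values allow. The use of Hoeffding's decomposition for partial sums in Step (i) follows Dembo, Kagan and Shepp (2001). The trace bound in Step (ii) is of the type used by Barnes, Han and Özgür (2020). Step (iii) is the leave-one-out argument for ridge leverage scores (cf. Cohen, Musco and Musco (2017)).

PROOF. Assume that $\lambda=\lambda_k(J)>0$, and put $\eta=1/(k\lambda)$. By projecting $u$ on the first $k$ eigenvectors of $J$, we may suppose that $N=k$ and that all eigenvalues of $J$ are at least $\lambda$.

*Step (i).* Put $F=J^{-1}\zeta/k$ and $v(x)=\nu E[F\mid X_1=x]$. Then $EF=0$ and $E|F|^2=\operatorname{tr}(J^{-1})/k^2\le\eta$. By symmetry,
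$$E\,v(X_1)u(X_1)^\top=E\,F\zeta^\top=I/k. \tag{6.1}$$
Write Hoeffding's orthogonal decomposition as $F=\sum_AF_A$, where $A$ runs over the nonempty subsets of $\{1,\dots,\nu\}$. Here $F_{\{i\}}=v(X_i)/\nu$, so
$$E|v(X_1)|^2\le\nu\eta. \tag{6.2}$$

We have $E[F\mid X_1,\dots,X_t]=\sum_{A\subset\{1,\dots,t\}}F_A$. This is a function of $S_t$, because $F$ is a function of $S_\nu$ and $S_\nu-S_t$ is independent of $X_1,\dots,X_t$. Denote $\nu$ times this function by $\Psi_t(S_t)$.

The value of $E|F_A|^2$ depends only on the size of $A$. Among the sets of any size $a\ge2$, the proportion contained in $\{1,\dots,t\}$ is $\binom ta/\binom\nu a\le(t/\nu)^2$. Hence
$$E\Big|\Psi_t(S_t)-\sum_{i\le t}v(X_i)\Big|^2\le t^2\eta,\qquad1\le t\le\nu. \tag{6.3}$$

*Step (ii).* Let $X_i^+,X_i^-$, $i\le\nu$, be independent copies of $X_1$. Put
$$Y_i=v(X_i^+)-v(X_i^-),\qquad A_t=\sum_{i\le t}Y_iY_i^\top,\qquad A_0=0.$$
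Realize $X_i$ as $X_i^+$ or $X_i^-$ according to independent fair signs $\xi_i$. Fix $t$ and condition on all the pairs. Then $\sum_{i\le t}v(X_i)$ is a constant plus $\frac12\mathbf Y\xi$, where $\mathbf Y$ has columns $Y_1,\dots,Y_t$ and $\xi=(\xi_1,\dots,\xi_t)^\top$. Also $S_t$ is a function of $\xi$ with at most $e^B$ values.

Under this conditional law, let $\bar\xi=E[\xi\mid S_t]$ and $\Gamma=E\bar\xi\bar\xi^\top$. The eigenvalues of $\Gamma$ lie in $[0,1]$. Write $\mathcal I$ for mutual information. By Pinsker's inequality and the independence of the signs,
$$\operatorname{tr}\Gamma\le2\sum_{i\le t}\mathcal I(\xi_i;S_t)\le2\,\mathcal I(\xi;S_t)\le2B\le D.$$
The conditional mean of the square in (6.3) is therefore at least
$$\tfrac14E|\mathbf Y(\xi-\bar\xi)|^2=\tfrac14\operatorname{tr}\{\mathbf Y^\top\mathbf Y(I-\Gamma)\}\ge\tfrac14\sum_{j>D}\lambda_j(A_t).$$
Averaging over the pairs, we obtain
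$$E\sum_{j>D}\lambda_j(A_t)\le4t^2\eta. \tag{6.4}$$

*Step (iii).* Put $a_t=4t^2\eta/D$. By (6.4),
$$E\operatorname{tr}\{A_t(A_t+a_tI)^{-1}\}\le D+4t^2\eta/a_t=2D. \tag{6.5}$$
Let $W_t$ be spanned by the eigenvectors of $A_{t-1}$ with eigenvalue greater than $a_t$. The matrix $A_t$ has at least $\dim W_t$ such eigenvalues, and each contributes at least $1/2$ to the trace in (6.5). Hence $E\dim W_t\le4D$.

Let $Q=Y_t^\top(A_{t-1}+a_tI)^{-1}Y_t$, so that $Q\ge\operatorname{dist}(Y_t,W_t)^2/(2a_t)$. By the Sherman–Morrison formula,
$$Q/(1+Q)=Y_t^\top(A_t+a_tI)^{-1}Y_t.$$
By exchangeability and (6.5), this has mean at most $2D/t$. Thus $P(Q>1)\le4D/t$.

Let $Y=v(X^+)-v(X^-)$ be a further copy of $Y_1$, independent of all the $Y_i$, and put $\omega=(8\eta/D)^{1/2}$. The pair $(Y,W_t)$ has the law of $(Y_t,W_t)$, and $2a_t=t^2\omega^2$. Therefore
$$P\{\operatorname{dist}(Y,W_t)>t\omega\}\le4D/t. \tag{6.6}$$

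*Step (iv).* Let $W$ be the sum of the spaces $W_t$ over $t=1,2,4,\dots,2^{\Lambda-1}$, and put $Z=\operatorname{dist}(Y,W)$. Then $E\dim W\le4D\Lambda\le k/2$. By (6.2), $EZ^2\le E|Y|^2\le2\nu\eta$.

Integrate $P(Z>z)$, using (6.6) on each interval $[t\omega,2t\omega]$ and Chebyshev's inequality beyond $2^\Lambda\omega>\nu\omega$. Since $2\eta/\omega=D\omega/4$, this gives
$$EZ\le\omega+4D\Lambda\omega+2\eta/\omega\le6D\Lambda\omega. \tag{6.7}$$
On the other hand, let $\Pi$ be the orthogonal projection on $W^\perp$. It is independent of $(X^+,X^-)$. From $|u|\le1$ and (6.1),
$$EZ=E|\Pi Y|\ge E\langle\Pi Y,u(X^+)\rangle=E\operatorname{tr}\Pi/k\ge1/2. \tag{6.8}$$
Relations (6.7) and (6.8) give $1\le144D^2\Lambda^2\omega^2=1152D\Lambda^2\eta$. Since $\eta=1/(k\lambda)$, the lemma follows. □
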